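# An ETH-tight time bound for the maximum k-club problem with k even or k = 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether an $n$-vertex graph has a $k$-club with at least $t$ vertices can be decided, by a known enumeration, in time $2^{O(t^2)}n^{O(1)}$ for even $k$ and $2^{O(t^3)}n^{O(1)}$ for odd $k\ge 3$. Assuming the Exponential Time Hypothesis (ETH), we prove that these exponents are optimal up to a constant factor for every fixed even $k\ge2$ and for $k=3$. For odd $k\ge 7$ the cubic exponent is not optimal: we obtain time $2^{O(t^{5/2}\log t)}n^{O(1)}$. The right exponent for odd $k\ge5$ remains open.

## 1. Introduction

This article studies how the time needed to solve the maximum $k$-club problem (M$k$CP) depends on the size of the club sought. Let $G=(V,E)$ be an undirected graph with $n$ vertices. A set $S\subseteq V$ is a *$k$-club* if the induced subgraph $G[S]$ has diameter at most $k$, and the M$k$CP asks for a largest one. In decision form, one asks for a $k$-club with at least $t$ vertices. We do not require $G$ to be connected, since its components can be handled separately. Throughout, $k\ge2$ is fixed, constants may depend on $k$, and

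$$r=\lfloor k/2\rfloor,\qquad \gamma=2\ \text{ for even }k,\qquad \gamma=3\ \text{ for odd }k.$$

Bourjolly, Laporte and Pesant [4] proved the M$k$CP NP-hard and solved it by branch-and-bound. It remains NP-hard on graphs of diameter $k+1$ [3], and Chang et al. [5] solve it in time $O^*(1.62^n)$. Schäfer et al. [17] reduce the decision problem to $n$ instances with at most $t^\gamma$ vertices each, which gives time $2^{O(t^\gamma)}n^{O(1)}$. For $k=2$, this decomposition underlies fast practical codes [12,15]. A club with *exactly* $t$ vertices can be found in time $2^{O(t\log t)}n^{O(1)}$. This does not solve our problem, because a subset of a $k$-club need not be a $k$-club (see [13] on the two variants).

The known lower bounds are much weaker. For $k=2$, Dumont et al. [8] exclude time $2^{o(n)}$ under ETH, even on split graphs. Hartung et al. [12] exclude time $(2-\varepsilon)^{n-t}n^{O(1)}$ under the strong form of that hypothesis. To our knowledge, no lower bound with an exponent superlinear in $t$ has been published.

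We close this gap for even $k$ and for $k=3$: **under ETH, the decision problem cannot be solved in time $2^{o(t^\gamma)}n^{O(1)}$.** The proof rests on explicit graphs of diameter at most $k$ with $\Theta(t^\gamma)$ vertices, in which every $k$-club with at least $t$ vertices contains one fixed set of $\Omega(t^\gamma)$ vertices.

There is also a consequence for approximation. Asahiro, Miyano and Samizo [2] show that a largest ball of radius $r$ achieves ratio $n^{1-1/\gamma}$, and that ratio $n^{1/2-\varepsilon}$ is NP-hard. For even $k$ and for $k=3$, we show under ETH that the former ratio is optimal up to a constant factor, even among algorithms running in time $2^{o(n)}$. Here we disagree with a published statement. A polynomial-time ratio $O(n^{1/2})$ is stated in [1] for odd $k$ as well, and for $k=3$ this is incompatible with our Proposition 3 unless P = NP. We use no result of [1].

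Section 2 derives the lower bounds from the existence of the graphs just described, and Section 3 constructs them. The faster algorithm for odd $k\ge7$ is given in Section 4.

## 2. Complexity analysis

In Sections 2 and 3, $k$ is even or equal to 3. For vertices $a,b$ of a graph $H$ with distance function $d$, let

$$I(a,b)=\{w: d(a,w)+d(w,b)\le k\}.$$

Every walk of length at most $k$ from $a$ to $b$ stays in this set. The next statement is proved in Section 3.

**Proposition 1.** *There is an integer $c$ with the following property. Given an integer $x\ge1$, one can construct in time polynomial in $x$ an integer $q\in[x,cx]$, a graph $H$ and sets $A,B\subseteq V(H)$ such that:*

- **(F1)** *$H$ has diameter at most $k$, maximum degree at most $cq$ and at most $cq^\gamma$ vertices, and $|A|,|B|\ge q^\gamma/c$;*
- **(F2)** *every $k$-club of $H$ with more than $cq$ vertices contains $A\cup B$;*
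- **(F3)** *every vertex lies in $I(a,b)$ for at most $cq^\gamma$ pairs $(a,b)\in A\times B$.*

We call $H$ a *frame*. We reduce from 3-colouring a graph $G'$ with $N$ vertices and maximum degree at most 4, which is NP-complete [11]. ETH asserts that, for some $\delta_0>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta_0v})$. By the sparsification lemma [14] and the linear-size reductions of [11], it implies that our colouring problem cannot be solved in time $O(2^{\delta N})$, for some $\delta>0$.

The idea is to place $G'$ in the frame and let short paths carry the colours. A *placement* $\varphi$ maps the vertices of $G'$ to $A$ and its edges to $B$. An *incidence* is a pair $(u,e)$ in which $u$ is an end of the edge $e$, and its *route* is $I(\varphi(u),\varphi(e))$. Two incidences $(u,e)$ and $(u',e')$ *clash* if $u\ne u'$, $e\ne e'$ and their routes intersect.

**Lemma 1.** *A placement with at most $8c^7N^2/q^\gamma$ clashes can be found in time polynomial in $N$ and $q$.*

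**Proof.** Choose all values of $\varphi$ independently and uniformly. By (F1) and (F3), a given vertex lies on a given route with probability at most $c^3/q^\gamma$. The routes of two incidences with $u\neq u'$ and $e\neq e'$ are independent, so they meet with probability at most $cq^\gamma(c^3/q^\gamma)^2=c^7/q^\gamma$. There are at most $8N^2$ pairs of incidences, so the bound holds in expectation.

Each clash depends on four choices, so its conditional probabilities can be computed by enumeration. Fix the choices one at a time without increasing the conditional expectation. □

Let $F$ be an induced subgraph of $G'$ whose incidences do not clash. Give each vertex of $F$ a nonempty list of allowed colours from $\{1,2,3\}$. For $w\in V(H)$, let $U(w)$ be the set of vertices $u$ such that $w$ lies on the route of an incidence $(u,e)$ of $F$. Two such incidences with different vertices must have the same edge. Hence $U(w)$ is empty, a single vertex, or the two ends of an edge.

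A *label* of $w$ assigns allowed, pairwise distinct colours to the vertices of $U(w)$. There are at most six labels, and the empty assignment is the only one if $U(w)=\emptyset$. In the spirit of the consistency graphs of [10], let $G$ have a vertex $(w,g)$ for each label $g$ of each $w$. Join $(w,g)$ to $(w',g')$ if $ww'\in E(H)$ and $g,g'$ agree on $U(w)\cap U(w')$. Then $G$ has at most $6cq^\gamma$ vertices and maximum degree at most $6cq$.

**Lemma 2.** *If $F$ has a proper colouring from its lists, then $G$ has a $k$-club with $|V(H)|$ vertices. Otherwise every $k$-club of $G$ has at most $6cq$ vertices.*

**Proof.** The restrictions of a proper list colouring to the sets $U(w)$ induce a copy of $H$ in $G$.

Conversely, let $S$ be a $k$-club of $G$ with more than $6cq$ vertices. Its projection to $H$ is a $k$-club with more than $cq$ vertices, and so contains $A\cup B$. For every vertex $u$ and edge $e$ of $F$, we can therefore choose $(\varphi(u),g_u)$ and $(\varphi(e),g_e)$ in $S$.

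If $u$ is an end of $e$, these two vertices are joined by a path of length at most $k$. Its projection stays on the route of $(u,e)$. All labels along the path thus colour $u$, and consecutive labels agree, so $g_u(u)=g_e(u)$. For $e=uv$ we obtain

$$g_u(u)=g_e(u)\ne g_e(v)=g_v(v).$$

Colour each non-isolated vertex $u$ with $g_u(u)$, and each isolated vertex with any allowed colour. □

**Proposition 2.** *Let $k$ be even or equal to 3, and assume ETH. There is $\eta>0$ such that no algorithm decides in time $2^{\eta t^\gamma}n^{O(1)}$ whether a graph has a $k$-club with at least $t$ vertices.*

**Proof.** Fix $\varepsilon>0$ with $3^\varepsilon\le2^{\delta/3}$. Apply Proposition 1 with $x=\lceil(8c^7N/\varepsilon)^{1/\gamma}\rceil$. Lemma 1 gives a placement with at most $\varepsilon N$ clashes. From each clash take the vertex of one of its incidences, and let $D$ be the set obtained. Then $F=G'-D$ has no clash.

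Enumerate the proper 3-colourings of $G'[D]$. For each one, allow at every vertex of $F$ the colours not used by its neighbours in $D$. Discard the colouring if some list is empty, and otherwise construct $G$. Put $t=6cq+1$, which is at most $|V(H)|$ for large $N$. By Lemma 2, $G'$ is 3-colourable if and only if one of these at most $2^{\delta N/3}$ graphs has a $k$-club with at least $t$ vertices.

Both $t^\gamma$ and $n$ are at most $KN$ for a constant $K$. An algorithm as in the statement, with $\eta=\delta/(3K)$, would decide 3-colourability in time $2^{2\delta N/3}N^{O(1)}$. This contradicts ETH. □

For $k=2,3$ we have $\gamma=k$, and the graphs constructed have maximum degree $\Delta<t$. ETH therefore also excludes time $2^{o(\Delta^k)}n^{O(1)}$ for these two values. This matches the bound $O(1.62^{\Delta^2}n)$ of [15] for $k=2$.

**Proposition 3.** *Let $k$ be even or equal to 3. There is $\eta>0$ such that approximating the M$k$CP within ratio $\eta n^{1-1/\gamma}$, for all large $n$, is NP-hard. Under ETH, this ratio cannot be achieved in time $2^{o(n)}$.*

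**Proof.** In the first case of Lemma 2, such an approximation returns at least

$$\frac{q^\gamma/c}{\eta(6cq^\gamma)^{1-1/\gamma}}\ge\frac{q}{6c^2\eta}$$

vertices. For $\eta<1/(36c^3)$ it therefore distinguishes the two cases. For NP-hardness, take $q^\gamma>8c^7N^2$. There is then no clash, and we use $F=G'$ with full lists. For the second assertion, use the instances in the proof of Proposition 2, which have $O(N)$ vertices. □

## 3. Construction of the frames

We now prove Proposition 1. The integer $q$ will be a prime or, for $k=3$, an odd power of 2. We may assume that it exceeds any fixed constant, and we choose $c$ large at the end.

In all four constructions, vertices of a club force further vertices into it because they are joined by few short paths. Hartung et al. [13] use such forcing inside gadgets. Here it must start from an arbitrary club with more than $cq$ vertices.

### 3.1. The case k = 2

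Let $H$ be the polarity graph of Erdős, Rényi and Sós [9]. Its vertices are the $q^2+q+1$ points of the projective plane $PG(2,q)$, and distinct points $x,y$ are adjacent if $x\cdot y=0$. It has diameter 2, its degrees are $q$ or $q+1$, and two vertices have at most one common neighbour. Take $A=B=V(H)$, so that (F1) holds. Balls of radius $j$ have $O(q^j)$ vertices, which gives (F3).

Let $S\ne V(H)$ be a 2-club and let $w\notin S$. The neighbours of $w$ in $S$ are pairwise adjacent, since the only common neighbour of two of them is missing from $S$. There are thus at most two, as three would give a pair with two common neighbours. Hence $H-S$ has minimum degree at least $q-2$. Its paths of length 2 starting at $w$ have distinct ends, so it has at least $(q-2)(q-3)$ vertices. It follows that $|S|<6q$, which proves (F2).

### 3.2. The case k = 3

Equip $PG(3,q)$ with a nondegenerate alternating form. Write $x\perp y$ for orthogonal points, and $x^\perp$ for the plane of points orthogonal to $x$. A line is *isotropic* if its points are mutually orthogonal. On any other line, no two distinct points are orthogonal.

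For $q$ an odd power of 2, Tits [18] gave an explicit bijection $\pi$ from the points to the isotropic lines such that $x\in\pi(y)$ if and only if $y\in\pi(x)$ (see also [16]). Join distinct points $x,y$ if $x\in\pi(y)$. The resulting graph $H$, used by Delorme [7] in the degree–diameter problem, has $\Theta(q^3)$ vertices and maximum degree $q+1$.

If $x\notin\pi(y)$, the line $\pi(y)$ meets $x^\perp$ in a single point $z=f(x,y)$. The isotropic line $xz$ is $\pi(w)$ for some $w$. Then $w\in\pi(x)$ and $w,y\in\pi(z)$, so $w=f(y,x)$. Consecutive terms of $x,w,z,y$ are equal or adjacent, so $H$ has diameter at most 3. With $A=B=V(H)$, conditions (F1) and (F3) follow as before.

Call $x,y$ *far* if $x\not\perp y$ and $x\notin\pi(y)$. We make two observations.

1. Far points are not adjacent and have no common neighbour, and the path above is the only one of length 3 between them. A 3-club containing them therefore contains $f(x,y)$ and $f(y,x)$.
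2. If $x\not\perp y$, then $u\mapsto f(x,u)$ maps $\pi(y)$ injectively into the line $x^\perp\cap y^\perp$, and $u\mapsto f(u,x)$ maps $\pi(y)$ injectively into $\pi(x)$. Indeed, the lines $\pi(u)$ are distinct isotropic lines through $y$. They miss $x$ and meet $x^\perp$ in distinct points of $x^\perp\cap y^\perp$, and the lines joining these points to $x$ are distinct.

**Lemma 3.** *Every 3-club $S\neq V(H)$ has $O(q)$ vertices.*

**Proof.** Let $S$ be a 3-club with more than $cq$ vertices, where $c$ is large, and put $d_S(x)=|S\cap\pi(x)|$. We show in three steps that $S=V(H)$.

*Step 1: $d_S(x)\ge4$ for all $x\in S$.* Suppose that $H[S]$ has no subgraph of minimum degree at least 5. It can then be oriented with outdegrees at most 4. A path with at most three edges, read from a suitable end, uses at most one edge against its orientation. There are thus $O(q|S|)$ such paths, which forces $|S|=O(q)$. Hence $H[S]$ has a subgraph $C$ of minimum degree at least 5.

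Fix $x\in S$. Any vertex of $C$ other than $x$ has at most one neighbour on $\pi(x)$, so $C$ contains a vertex $y_0\notin\pi(x)\cup\{x\}$. At most one neighbour of $y_0$ is orthogonal to $x$, and at most one lies on $\pi(x)$. Some vertex $y$ of $C$ is therefore far from $x$. All points of $\pi(y)$ except $f(x,y)$ are far from $x$, so observations 1 and 2 give $d_S(x)\ge d_S(y)-1\ge4$.

The same observations now show that

$$|S\cap x^\perp\cap y^\perp|\ge3\quad\text{for all far }x,y\in S.\tag{1}$$

*Step 2: $f(x,y)\in S$ for all $x,y\in S$ with $x\notin\pi(y)$.* By observation 1 we may assume that $x\perp y$. We may also assume that $y\notin\pi(y)$, since otherwise $f(x,y)=y$.

Suppose first that $x\ne y$. At most three points of $\pi(y)$ lie in $x^\perp\cup y^\perp\cup\pi(x)$, so we can choose $x'\in S\cap\pi(y)$ outside this union. By (1), the non-isotropic line $\Lambda=x^\perp\cap x'^\perp$ contains three points of $S$. Two of them, $v$ and $v'$, are far, because $\pi(v)$ meets $\Lambda$ at most once. By (1) again, the line $v^\perp\cap v'^\perp$, which is the line $xx'$, contains a point $x''\in S\setminus\{x,x'\}$.

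The line $xx'$ meets $y^\perp$ only in $x$, and $\pi(y)$ only in $x'$. Thus $x''$ is far from $y$. The point $f(x,y)$ is orthogonal to $x$ and $x'$, hence to $x''$. Therefore $f(x,y)=f(x'',y)\in S$.

If $x=y$, choose $x'\in S\cap\pi(x)$ outside $x^\perp$. By the cases already settled, $f(x,u)\in S$ for every $u\in S\cap\pi(x')$ other than $x$. So $\Lambda=x^\perp\cap x'^\perp$ again contains three points of $S$, and the rest of the argument is unchanged.

*Step 3: $S$ determines a subfield.* Let $x,y\in S$ be distinct and orthogonal. Choose $u\in S\cap\pi(y)$ with $\pi(u)$ different from the line $xy$. Then $f(x,u)=y$, so by Step 2

$$\text{the line } xy \text{ equals }\pi(w)\text{ for some }w\in S,\tag{2}$$

namely $w=f(u,x)$.

By Step 2 and observation 2, non-orthogonal points of $S$ have the same value of $d_S$. For distinct orthogonal $x,y\in S$, use (2) and Step 1 to find a third point $p\in S$ on their line. Take another line $\pi(u)$ through $p$ with $u\in S$. It contains a point of $S\setminus\{p\}$, which is orthogonal to neither $x$ nor $y$. Hence $d_S$ is a constant, say $s+1$.

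Every line containing two points $x,y$ of $S$ contains exactly $s+1$ of them. For isotropic lines this follows from (2). If $x\not\perp y$, then Step 2 and (2) show that $S\cap x^\perp\cap y^\perp$ consists of the $s+1$ points $f(x,u)$ with $u\in S\cap\pi(y)$. Applying this count to two of those points gives the claim for the line $xy$.

By (2), the set $S\cap x^\perp$ has $1+(s+1)s$ points for each $x\in S$. It is therefore a subplane of order $s$ of the plane $x^\perp\cong PG(2,q)$. Take coordinates relative to a quadrangle of this subplane. Addition and multiplication are performed by joins and intersections, so the subplane is coordinatized by a subfield with $s$ elements. Thus $q=s^j$, where $j$ is odd because $q$ is an odd power of 2.

If $j\ge3$, then $|S|=O(s^3)=O(q)$, since $H[S]$ has diameter at most 3 and degrees at most $s+1$. This is excluded, so $s=q$. Then $S$ contains all neighbours of its vertices, and $S=V(H)$. □

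Lemma 3 gives (F2).

### 3.3. Cell graphs for even k ≥ 4

Write $k=2L+2$. The two remaining frames are built from disjoint trees called *cells*. A cell has two or three leaves, its *ports*, at mutual distance $L$. Every port has a *value* in $\mathbb Z_q$. There are at most six *types* of cells, with $q^2$ cells of each type. Within a type, the values at any two specified ports can be prescribed freely, and they determine the cell.

All other edges are *outer edges*. For odd $L$, they join ports whose values differ by at most 1. For even $L$, there is also one extra vertex of each value, called a *hub*, and outer edges join ports or hubs of equal value.

Two values are *near* if their cyclic distance is at most $k$ (for odd $L$) or if they are equal (for even $L$). Two cells are *remote* if no value of one is near a value of the other. A *run* of a path is a maximal nonempty segment of outer edges. Between consecutive runs, a path *crosses* a cell from one port to another, using $L$ edges. This gives three further observations.

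3. Every cell is remote from all but $O(q)$ cells, and from all but $O(1)$ members of any pairwise remote family.
4. A path of length at most $k$ between remote cells has exactly two runs. Indeed, the ends of a single run have near values, while three runs require length at least $2L+3$.
5. A path of length at most $r=L+1$ has at most one run. Balls of radius $r$ therefore have $O(q)$ vertices.

**Lemma 4.** *For every $m$ there is $c$ such that every $k$-club $S$ with more than $cq$ vertices contains port-to-port paths of $m$ pairwise remote cells of one type.*

**Proof.** Given $M$, a large enough $c$ ensures that $S$ meets $M$ pairwise remote cells, by observation 3. Let $R$ be the set of values near theirs, so that $|R|=O(M)$.

By observation 4, each pair of these cells yields a cell crossed within $S$, at two ports whose values are near values of the two members of the pair. A cell arises from only $O(1)$ pairs, so we obtain $\Omega(M^2)$ crossed cells. Each has two ports with values in $R$, so a given value occurs in $O(M)$ of them. Each is thus remote from all but $O(M)$ of the others. A greedy choice gives $\Omega(M)$ pairwise remote cells of one type. The constants do not depend on $M$, so it suffices to take $M$ large. □

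**Lemma 5.** *Let $A$ and $B$ consist of cell vertices. Suppose that, whenever $a\in A$ and $b\in B$ lie in remote cells, every path of length at most $k$ between them has length at least $k-1$ and runs of one edge each. Then (F3) holds.*

**Proof.** Fix $w$, and count the pairs $(a,b)$ with $w\in I(a,b)$. One of $a,b$ is within distance $r$ of $w$. By observations 3 and 5, there are $O(q^2)$ such pairs whose cells are not remote.

If the cells are remote, then $d(a,b)\ge k-1$, so every walk of length at most $k$ from $a$ to $b$ is a path. Thus $w$ lies in the cell of $a$, in the cell of $b$, or in a crossed cell that is remote from neither. Each case accounts for $O(q^2)$ pairs. □

### 3.4. The case k ≡ 0 (mod 4)

Here $L$ is odd, and we use a subdivided and shifted variant of a de Bruijn graph. For $\tau\in\{0,1,2\}$ and $x,y\in\mathbb Z_q$, the cell $(\tau,x,y)$ has type $\tau$. It is a path of length $L$ from a *tail* of value $x$ to a *head* of value $y$. Let $e_{01}=1$, and let $e_{\tau\sigma}=0$ for the other ordered pairs. For $\sigma\ne\tau$, join every head of type $\tau$ and value $y$ to every tail of type $\sigma$ and value $y+e_{\tau\sigma}$.

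For each $\rho\notin\{\tau,\sigma\}$, the head of $X=(\tau,x,y)$ is connected to the tail of $Y=(\sigma,x',y')$ through the cell

$$(\rho,\ y+e_{\tau\rho},\ x'-e_{\rho\sigma}).\tag{3}$$

Consider two vertices at distances $i\ge j$ from the tails of their cells. They are at distance at most $(L-i)+L+2+j\le k$, so the diameter is at most $k$.

Let $a(X)$ be the vertex of $X$ at distance $(L-1)/2$ from its head, and $b(X)$ the vertex at that distance from its tail. Consider a path of length at most $k$ from $a(X)$ to $b(Y)$, where $X$ and $Y$ are remote. Each outer edge, and the one crossing, passes between a head and a tail. There are three cases.

- The path leaves $X$ and enters $Y$ by ports of the same kind. Its end segments have $L$ edges in total. Its two runs have an odd total length, hence at least 3, so the path is too long.
- It leaves by the tail and enters by the head. Its end segments have $L+1$ edges, so it is again too long.
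- It leaves by the head and enters by the tail. Its runs have an even total length of at most 3. They are therefore single edges, the path has length $k-1$, and it crosses a cell of the form (3).

Let $A$ and $B$ consist of the vertices $a(X)$ and $b(X)$, respectively, for the cells $X=(2,x,y)$ with $x$ and $y$ not near. Then (F1) holds, and Lemma 5 gives (F3).

**Lemma 6.** *This graph satisfies (F2).*

**Proof.** Let $S$ be a $k$-club with more than $cq$ vertices, and call a cell *full* if it is contained in $S$. We have shown that each ordered pair of remote full cells forces a full cell of the form (3).

By Lemma 4 there is a pairwise remote family of full cells of one type, as large as we wish. Apply (3) to disjoint pairs from this family. Each resulting cell is remote from all but $O(1)$ of the others, so a constant fraction form a pairwise remote family of a second type. Applying (3) to disjoint remote pairs with one member in each family gives the third type in the same way. For any prescribed $m$, we may thus assume that there are $m$ pairwise remote full cells of each type. Call them *reference cells*.

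Let $V_\tau^-$ and $V_\tau^+$ be the sets of tail values and head values of full cells of type $\tau$. Every full cell is remote from some reference cell of each type. Using it as the first or the second cell in (3) shows that $V_\tau^++e_{\tau\rho}=V_\rho^-$ for all $\tau\ne\rho$. Hence

$$V_0^+=V_2^-=V_1^+=V_0^-=V_2^+=V_1^-=V_0^++1,$$

and all six sets equal $\mathbb Z_q$.

Let $x$ and $y$ be values that are not near. Apply (3) to the reference cells of type 1, each followed by a fixed full cell of type 2 with tail value $x$. This shows that $(0,u,x)$ is full for $m-O(1)$ values of $u$. Symmetrically, $(1,y,v)$ is full for $m-O(1)$ values of $v$. For large $m$, we can choose $u$ not near $y$, and then $v$ near neither $u$ nor $x$. These two cells are remote, and they force $(2,x,y)$. □

### 3.5. The case k ≡ 2 (mod 4), k ≥ 6

Now $L\ge2$ is even, and every cell consists of a *centre* with legs of length $L/2$. For $i\in\mathbb Z_3$ and $x,y\in\mathbb Z_q$ there are two cells:

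- $P_i(x,y)$, with ports of kinds $\alpha_i,\beta_i$ and values $x,y$;
- $T_i(x,y)$, with ports of kinds $\lambda_i,\mu_i,\nu_i$ and values $x,y,y-x$.

Join two ports of equal value if their kinds form one of the pairs

$$\alpha_i\lambda_i,\qquad\beta_i\mu_i,\qquad\beta_i\alpha_{i+1},\qquad\nu_i\beta_{i+1}.$$

Also join each hub to all ports of its value.

A cell *links* $X$ and $Y$ if one of its ports is adjacent to a port of $X$ and another is adjacent to a port of $Y$. Table 1 lists all possibilities. Every pair of types occurs, so any two cells have a link.

**Table 1.** Links between cells

| Types of $X,Y$ | Type of link | Ports used in $X$; in $Y$ |
|---|---|---|
| $T_i,T_i$ | $P_i$ | $\lambda_i$; $\mu_i$, or conversely |
| $T_i,T_{i-1}$ | $P_i$ | $\lambda_i$; $\nu_{i-1}$ |
| $P_i,P_i$ | $T_i$ | $\alpha_i$; $\beta_i$, or conversely |
| $P_i,P_{i+1}$ | $T_i$ | $\alpha_i$ or $\beta_i$; $\beta_{i+1}$ |
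| $P_i,P_{i+1}$ | $P_{i-1}$ | $\alpha_i$; $\beta_{i+1}$ |
| $P_i,T_i$ | $P_{i+1}$ | $\beta_i$; $\nu_i$ |
| $P_i,T_{i+1}$ | $P_{i+1}$ | $\beta_i$; $\mu_{i+1}$ |
| $P_i,T_{i-1}$ | $P_{i-1}$ | $\alpha_i$; $\lambda_{i-1}$ |

Any two centres are thus within distance $k$. Every port or hub reaches every hub within $L+2$ steps by crossing a suitable cell. So every vertex other than a centre is within distance $3L/2+1$ of every hub. Every vertex is within distance $L/2+1$ of some hub, and the diameter is therefore at most $k$.

Let $A=B$ consist of the centres of the cells $P_0(y,z)$ with $y,z$ distinct and nonzero. Then (F1) holds. By observation 4, a path of length at most $k$ between the centres of remote cells has length exactly $k$ and runs of one edge. It passes through the centre of a link. Lemma 5 now gives (F3).

**Lemma 7.** *This graph satisfies (F2).*

**Proof.** Let $S$ be a $k$-club with more than $cq$ vertices. Call a cell *present* if its centre lies in $S$. For two *remote* present cells, Table 1 gives the following rules.

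- (R1) $T_i(x,y)$ and $T_i(x',y')$ force $P_i(x,y')$ or $P_i(x',y)$ to be present.
- (R2) $P_i(x,y)$ and $P_i(x',y')$ force $T_i(x,y')$ or $T_i(x',y)$ to be present.
- (R3) $P_i(x,y)$ and $T_i(x',y')$ force $P_{i+1}(y,y'-x')$ to be present.

An *$i$-grid* is a pair $(U,W)$ of subsets of $\mathbb Z_q$, each of size at least 17, such that for every $y\in W$ the cell $P_i(x,y)$ is present for all but at most three $x\in U$.

*A grid exists.* By Lemma 4, and (R1) if necessary, there are 35 pairwise remote present cells $P_i(x_j,y_j)$ of one type. By (R2), there is an index $j$ such that $T_i(x_j,y_h)$ is present for at least 17 indices $h$. The corresponding differences $y_h-x_j$ are distinct. Let $W$ be their set. Each of these cells is remote from all but at most three of the 35 cells. By (R3), $(\{y_1,\dots,y_{35}\},W)$ is an $(i+1)$-grid.

*Grids grow.* Let $(U,W)$ be an $i$-grid. Call $(x,y)\in U\times W$ a *hole* if $x\ne y$ and $T_i(x,y)$ is absent. Suppose there are eight holes $(x_j,y_j)$ in distinct rows and columns. At most 24 of the cells $P_i(x_j,y_h)$ are absent. So for one of the 28 pairs $\{j,h\}$, both $P_i(x_j,y_h)$ and $P_i(x_h,y_j)$ are present. These two cells are remote, which contradicts (R2).

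Delete the rows and columns of a maximal family of holes in distinct rows and columns. This leaves $U'\subseteq U$ and $W'\subseteq W$, each smaller by at most seven, with no hole in $U'\times W'$. Put $W^+=(W'-U')\setminus\{0\}$. The Cauchy–Davenport theorem [6] states that $|X+Y|\ge\min(q,|X|+|Y|-1)$ for nonempty $X,Y\subseteq\mathbb Z_q$ and prime $q$. Hence

$$|W^+|\ge\min(q-1,\ |U|+|W|-16)\ge\min(q-1,\ |W|+1).\tag{4}$$

Let $z\in W^+$, and write $z=y'-x'$ with $x'\in U'$ and $y'\in W'$. The cell $T_i(x',y')$ is present. For each $y\in W\setminus\{x',y',z\}$, we can choose $x\in U\setminus\{x',y',z\}$ with $P_i(x,y)$ present. By (R3), $P_{i+1}(y,z)$ is present. Thus $(W,W^+)$ is an $(i+1)$-grid.

*The club contains $A$.* By (4), repeating this step shows that $U=W=\mathbb Z_q\setminus\{0\}$ is an $i$-grid for every $i$. Perform the step once more on this grid. Each $z\ne0$ now has at least $q-16$ representations $y'-x'$, and at most two of them involve a given value $y$. So $P_{i+1}(y,z)$ is present for all distinct nonzero $y,z$. □

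This completes the proof of Proposition 1.

## 4. Algorithm

The enumeration matching Proposition 2 follows Schäfer et al. [17]. A ball of radius $r$ is a $k$-club, so the answer is yes if some such ball has at least $t$ vertices. Otherwise, since $k\le\gamma r$, every ball of radius $k$ has fewer than $t^\gamma$ vertices. Every $k$-club lies in one of these balls, and testing all their subsets takes time $2^{t^\gamma}n^{O(1)}$.

For odd $k\ge7$, only small subsets need to be tested. The double counting below is the one used for Ruzsa's triangle inequality.

**Proposition 4.** *For odd $k\ge7$, one can decide in time $2^{O(t^{5/2}\log t)}n^{O(1)}$ whether a graph has a $k$-club with at least $t$ vertices.*

**Proof.** We may assume that all balls of radius $r$ have fewer than $t$ vertices. Let $S$ be a $k$-club, and measure distances in $G[S]$. Let $x$ have a smallest closed neighbourhood in $G[S]$, of size $D$. Since $k=1+r+r$, we have $|S|\le Dt^2$.

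There are at most $t^2$ pairs $(y,z)$ with $d(x,y)\le r$ and $d(y,z)\le r$. If $d(x,z)\le2r-2$, some vertex is within distance $r-1$ of both $x$ and $z$, and every member of its closed neighbourhood can serve as $y$. The ball of radius $2r-2$ about $x$ therefore has at most $t^2/D$ vertices. Since $k=(2r-2)+3$ and $3\le r$, we get $|S|\le t^3/D$.

Multiplying the two bounds gives $|S|\le t^{5/2}$. It suffices to test the subsets of at most this size in each ball of radius $k$ of $G$. □

## 5. Conclusion

For even $k$ and for $k=3$, we have strengthened the NP-hardness theorem of [4] to a time bound that is tight under ETH. Up to polynomial factors, finding a $k$-club with at least $t$ vertices takes time $2^{\Theta(t^2)}$ in the first case and $2^{\Theta(t^3)}$ in the second. Under the same hypothesis and for the same $k$, no polynomial-time decomposition can shrink the subproblems of [17] to $o(t^\gamma)$ vertices.

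We have proved no new lower bound for odd $k\ge5$. The cubic exponent can be lowered for odd $k\ge7$, and we do not know whether it is optimal for $k=5$.
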